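\documentclass{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}

\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{On High Dimensional Simple Games:\\ A Proof by Replacing One Player}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Any monotone yes/no voting rule that respects unanimity can be implemented by
holding several weighted votes and requiring all of them to succeed. The least
number of votes that suffices is the dimension of the rule. Olsen, Kurz, and
Molinero proved that with $n$ voters the dimension can be as large as
$\frac1n\binom{n}{\lfloor n/2\rfloor}$, and that for $n=2^m\ge 8$ it can be exactly
$\frac1n\binom{n}{n/2}+\frac{n-1}{n}\binom{n/2}{n/4}$. We give a short,
self-contained proof of both statements, based on replacing one player of a
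coalition by another. Such replacements show that each maximal losing coalition
of the games in question consists of the lightest players of some vote, which
determines the dimension. For $n=2^m\ge 8$ they also count these coalitions.
Neither trades between coalitions nor weight enumerators of codes are needed.
\end{abstract}

\section{Introduction}

Suppose that $n$ agents have to accept or reject a proposal. Their voting rule is
specified by the sets of supporters that can pass the proposal, and under natural
monotonicity and unanimity assumptions it is called a \emph{simple game}. In a
\emph{weighted game}, the proposal passes when the weights of its supporters add
up to at least a given quota. Weighted games are easy to write down, and every
simple game is an intersection of them. The least possible number of games in
such an intersection is its \emph{dimension}.

The main theorem of Olsen, Kurz, and Molinero \cite[Theorem~2]{OKM} has two parts.
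The first gives, for every $n$, a game of dimension at least
$\frac1n\binom{n}{\lfloor n/2\rfloor}$. The second gives, for $n=2^m\ge 8$, a game
whose dimension is a larger, explicitly stated number. Both parts are derived from
results on error-correcting codes. This note addresses two questions:
\begin{center}
Is there a direct reason why these games need so many weighted games?

And can the exact number be found without coding theory?
\end{center}

\subsection{Related Work}

The dimension never exceeds $\binom{n}{\lfloor n/2\rfloor}$, as shown by Taylor and
Zwicker \cite{TZ}. The proof of the lower bounds in \cite{OKM} has three
ingredients. One is a dimension lemma, in which two losing coalitions trade
players and Hamming distance estimates show that both become winning. Another is
the bound of Graham and Sloane \cite{GS} for constant weight codes. The last is the
weight enumerator of the Hamming code, which is quoted from the literature; two of
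its coefficients are extracted and combined for the extended code.

The first part of the theorem is older than \cite{OKM}. Zuev and Trishin \cite{ZT}
proved it in 1983 in a dual form, for systems of linear inequalities representing
monotone Boolean functions. The shortest earlier proof we know of the underlying
dimension lemma is in Jukna's account \cite{Jukna} of their work. It argues by
contradiction from two vectors cut off by the same hyperplane. Hammer, Ibaraki, and
Peled \cite{HIP} studied the same parameter as the \emph{threshold number}. As we
recall, the bound appears there too, but we have not been able to confirm this.
Trades remain the standard tool for lower bounds on the dimension, see
e.g.\ \cite{Kurz,LMS}.

The number in the second part counts the zero-sum subsets of size $n/2$ in
$\Z_2^m$. It is a special case of a formula of Li and Wan \cite{LW}; see Kosters
\cite{Kosters} for a proof by characters, and Falcone and Pavone \cite{FP} for the
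binary case and its relation to Hamming codes.

\subsection{Our Contribution}

We prove both parts of the theorem from the definitions. The games are the known
ones, and we simplify the two steps of their analysis.

For the dimension, we look at one losing coalition instead of two. We show that it
can be read off from any weighted game in the representation that rejects it: it
is the set of the lightest players. This removes the trade and the argument by
contradiction. The saving is large compared with \cite{OKM}, and modest compared
with \cite{ZT,Jukna}.

The main saving is in the exact formula. A single replacement matches the
coalitions of size $n/2$ having a given nonzero sum with those having sum zero,
leaving exactly $\binom{n/2}{n/4}$ of the latter unmatched. The formula follows by
adding up. This takes the place of the weight enumerator, of the recurrence or
character computation needed to establish it, and of the extraction of its
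coefficients.

Several ideas are borrowed. Sorting sets by their sum in an abelian group is the
method of Graham and Sloane \cite{GS}. The representation with weights $0$ and $1$
is from \cite{TZ}, and comparing two players by substituting one for the other is
the idea behind the classical desirability relation, see again \cite{TZ}. Our
matching adapts a standard switching involution, used for instance to count
$k$-subsets of $\{1,\dots,n\}$ by the parity of their sum \cite{Grinberg}.

\subsection{Outline}

Section~\ref{sec:prelim} contains the definitions. In Section~\ref{sec:games} we
describe the games and find their dimension. Section~\ref{sec:high} gives the count
for powers of $2$ and then the theorem.

\section{Preliminaries}\label{sec:prelim}

\subsection{Sums of Coalitions}

Throughout, the set $N$ of players is an abelian group of order $n$. We only use
$\Z_n$ and, for $n=2^m$, the group $\Z_2^m$ of bit vectors with coordinatewise
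addition modulo $2$. Subsets of $N$ are called \emph{coalitions}, and the
\emph{sum} of a coalition $S$ is the group element $\sum_{x\in S}x$. If a player
$a\in S$ is replaced by a player $b\notin S$, then the size stays the same and the
sum changes by $b-a\neq 0$.

We fix $k=\lfloor n/2\rfloor$ and write $\F_g$ for the family of coalitions of size
$k$ with sum $g$. These $n$ families partition the coalitions of size $k$, so
\begin{equation}\label{eq:total}
\sum_{g\in N}|\F_g|=\binom nk .
\end{equation}

\begin{example}\label{ex:eight}
Name the elements of $\Z_2^3$ by the digits $0,\dots,7$ that they represent in
binary. Then $\F_0$ consists of the following $14$ coalitions:
\begin{gather*}
0123,\ 0145,\ 0167,\ 2345,\ 2367,\ 4567,\\
0246,\ 0257,\ 0347,\ 0356,\ 1247,\ 1256,\ 1346,\ 1357.
\end{gather*}
\end{example}

\subsection{Simple Games and Dimension}

A \emph{simple game} on $N$ declares each coalition \emph{winning} or
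\emph{losing}, in such a way that $\emptyset$ loses, $N$ wins, and supersets of
winning coalitions win. It is \emph{weighted} if there are real weights $w_x\ge 0$
and a quota $q>0$ for which the winning coalitions are exactly those $S$ with
$\sum_{x\in S}w_x\ge q$. A coalition wins in an \emph{intersection} of simple games
on $N$ when it wins in each of them. The \emph{dimension} of a simple game is the
least number of weighted games having that game as their intersection.

\section{From Sums to Simple Games}\label{sec:games}

Let $g\in N$ with $\F_g\neq\emptyset$. In the game $\Gamma_g$, a coalition loses if
and only if it is contained in a member of $\F_g$. This is a simple game because
$k<n$. Its losing coalitions of size $k$ are exactly the members of $\F_g$.

\subsection{A Lemma on the Lightest Players}

\begin{lemma}\label{lem:dim}
If $\F_g\neq\emptyset$, then $\Gamma_g$ has dimension $|\F_g|$.
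\end{lemma}

\begin{proof}
For $T\in\F_g$, take quota $1$, weight $0$ on $T$, and weight $1$ elsewhere. The
losing coalitions of this weighted game are the subsets of $T$. Hence $\Gamma_g$ is
the intersection of these $|\F_g|$ games.

Now consider any representation of $\Gamma_g$ as an intersection of weighted games.
Each $T\in\F_g$ loses in one of them, say in a game with weights $w_x$. Replacing
any $a\in T$ by any $b\notin T$ keeps the size and changes the sum, so the new
coalition wins in $\Gamma_g$, and hence in this weighted game. Therefore
\[
w_a<w_b\qquad\text{for all } a\in T \text{ and } b\notin T .
\]
Thus the weights determine $T$: it consists of the $k$ lightest players. Different
members of $\F_g$ therefore lose in different games, and the representation has at
least $|\F_g|$ games.
\end{proof}

\section{Games of Large Dimension}\label{sec:high}

It remains to find a large family $\F_g$. For general $n$, equation
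(\ref{eq:total}) suffices. For powers of $2$, we compare $\F_0$ with each of the
other families.

\begin{lemma}\label{lem:count}
Let $N=\Z_2^m$ with $m\ge 3$, and let $n=2^m$. For every nonzero $g\in N$,
\begin{equation}\label{eq:diff}
|\F_0|-|\F_g|=\binom{n/2}{n/4}.
\end{equation}
\end{lemma}

\begin{proof}
Partition the players into the $n/2$ pairs $\{x,x+g\}$, and put the pairs in a
fixed order. Each pair has sum $g$. Among the coalitions of size $k=n/2$, exactly
$\binom{n/2}{n/4}$ are unions of pairs. They all have sum $0$, since $n/4$ is even
and $g+g=0$.

Every other coalition of size $k$ \emph{splits} some pair, i.e., contains exactly
one of its two players. In the first split pair, replace that player by the other.
This adds $g$ to the sum. The same pairs are split afterwards, so repeating the
operation restores the coalition. We thus have a bijection between $\F_g$ and the
members of $\F_0$ that are not unions of pairs.
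\end{proof}

\begin{example}
For $n=8$ and $g=1$, the pairs are $01,23,45,67$. The first row of
Example~\ref{ex:eight} lists the six unions of pairs. Interchanging the players $0$
and $1$ turns the second row into the eight members of $\F_1$. Equation
(\ref{eq:total}) reads $14+7\cdot 8=70$.
\end{example}

Both parts of the theorem now follow from (\ref{eq:total}).

\begin{theorem}[{\cite[Theorem~2]{OKM}}]\label{thm:main}
For every integer $n\ge 1$, some simple game with $n$ players has dimension at least
\begin{equation}\label{eq:general}
\frac1n\binom{n}{\lfloor n/2\rfloor}.
\end{equation}
For $n=2^m$ with an integer $m\ge 3$, some simple game with $n$ players has
dimension exactly
\begin{equation}\label{eq:exact}
\frac1n\binom{n}{n/2}+\frac{2(n-1)}{n}\binom{n/2-1}{n/4}.
\end{equation}
\end{theorem}

\begin{proof}
Take $N=\Z_n$. By (\ref{eq:total}), one of the $n$ families $\F_g$ has at least
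$\frac1n\binom nk$ members, and Lemma~\ref{lem:dim} gives the first statement.

For the second, take $N=\Z_2^m$. Adding the $n-1$ equations (\ref{eq:diff}) to
(\ref{eq:total}) gives
\[
n\,|\F_0|=\binom{n}{n/2}+(n-1)\binom{n/2}{n/4}.
\]
Since $\binom{n/2}{n/4}=2\binom{n/2-1}{n/4}$, the number $|\F_0|$ equals
(\ref{eq:exact}). By Lemma~\ref{lem:dim}, it is the dimension of $\Gamma_0$.
\end{proof}

The middle binomial coefficient is at least $2^n/(n+1)$, so the bound
(\ref{eq:general}) is $2^{n-o(n)}$.

\section{Conclusion}

Theorem~\ref{thm:main} rests on one fact: replacing a player $a$ by a player $b$
changes the sum of a coalition by $b-a$. Because this change is never zero, each
member of $\F_g$ needs a weighted game of its own. In $\Z_2^m$ the change can be
made equal to any prescribed nonzero $g$, unless the coalition is a union of pairs
$\{x,x+g\}$. These exceptions account for the second term of (\ref{eq:exact}).

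We have not improved the bounds themselves. The dimension lemma of \cite{OKM} also
covers certain codes with words of different weights. The theorem does not require
that generality, and we have not reproved it.

\end{document}
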